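\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mpar}{\mathsf{m}_{\rm par}}
\newcommand{\cpar}{\mathsf{c}_{\rm par}}
\newcommand{\msym}{\mathsf{m}_{\rm sym}}
\newcommand{\csym}{\mathsf{c}_{\rm sym}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Smoothed structured condition numbers and accurate solution of symmetric algebraic Riccati equations}
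\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study the continuous-time and discrete-time algebraic Riccati equations whose coefficients $A$, $G\succeq0$ and $Q\succeq0$ are integer polynomials in real parameters, with $Q\not\equiv0$. This covers all sparsity patterns and the factored form $G=BB^H$, $Q=C^HC$. Let the parameters receive a uniform random perturbation of relative size $\sigma$. We prove that, outside an event of probability $\delta$, the stabilizing solution, if it exists, has mixed condition number at most $(s+\log(1/\delta))^{O(1)}/(\sigma\delta)$ with respect to the parameters. Here $s$ bounds the dimensions, the degrees and the logarithmic range of the data. For dense $A,B,C$ the same holds for the componentwise condition number. Symmetry alone does not give such a bound: for Gaussian continuous-time equations of order $n$ with $m=o(n/\log n)$ inputs, the condition numbers under Hermitian perturbations of $G$ exceed $2^{n/(31m)}$ with probability tending to one. We then show that randomly perturbed continuous-time equations with dense, bounded $A,B,C$ can be solved to relative error $\epsilon$, with probability $1-O(1/n)$, in $n^3\log^{O(1)}(n/(\sigma\epsilon))$ bit operations for every $m\le n$.
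\end{quote}

{\small {\bf Keywords:} Algebraic Riccati equation, structured condition number, smoothed analysis, bit complexity.}

\section{Introduction}

The optimal cost of a linear-quadratic control problem is determined by the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{care}
Q+A^HX+XA-XGX=0
\end{equation}
or by the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
Y-A^HY(I+GY)^{-1}A-Q=0 .
\end{equation}
All matrices are $n\times n$, and $G,Q$ are Hermitian. For a system with $m$ inputs and $r$ outputs, once the input weight is absorbed into $B$,
\begin{equation}\label{factored}
G=BB^H,\qquad Q=C^HC,\qquad B\in\C^{n\times m},\quad C\in\C^{r\times n}.
\end{equation}

A Hermitian solution $X$ of (\ref{care}) is \emph{stabilizing} if the eigenvalues of $F=A-GX$ have negative real parts. A Hermitian solution $Y$ of (\ref{dare}) is stabilizing if $(I+GY)^{-1}A$ has spectral radius less than one. We recall some facts from \cite{LR}. Stabilizing solutions are unique. When $G,Q\succeq0$, they are positive semidefinite and they exist for stabilizable and detectable systems. For the CARE, detectability may be replaced by the absence of imaginary eigenvalues of $A$. If $X$ is stabilizing, then
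\begin{equation}\label{ham}
H:=\begin{bmatrix}A&-G\\-Q&-A^H\end{bmatrix}
=T_X\begin{bmatrix}F&-G\\0&-F^H\end{bmatrix}T_X^{-1},
\qquad T_X=\begin{bmatrix}I&0\\X&I\end{bmatrix}.
\end{equation}
Conversely, if $H$ has no imaginary eigenvalue and its stable invariant subspace is the range of $[I;X]$, then $X$ is the stabilizing solution.

Normwise condition numbers with respect to $(A,G,Q)$ were studied by Byers \cite{Byers}, Kenney and Hewer \cite{KH} and Sun \cite{Sun}. Zhou et al.\ \cite{Zhou} treated the mixed and componentwise condition numbers of Gohberg and Koltracht \cite{GK}. Diao, Liu and Qiao \cite{DLQ} refined these by keeping the perturbations of $G$ and $Q$ Hermitian. Two of their observations motivate our work. Symmetry made little difference in their experiments. Yet in their first example, which is sparse, the componentwise condition number stayed at about $2$ while their normwise bound reached $5\times10^{11}$. One would like to know how much structure can gain, and how sensitive the solution typically is when all the structure of the data is respected.

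The available perturbation bounds do not answer this. Those stated in terms of the factor $B$, by Mania et al.\ \cite{MTR} and recently by Newton et al.\ \cite{NBS}, contain powers of the norm of the solution. That norm can be exponentially large when there are few inputs; see Tsiamis et al.\ \cite{Tsiamis}. The closest probabilistic result is the smoothed analysis, in the sense of \cite{ST}, of sparse \emph{linear} systems by Cheung and Cucker \cite{CC}. There the solution is a quotient of determinants. The general method of B\"urgisser et al.\ \cite{BCL} needs a condition number that is an inverse distance to an algebraic set of low degree. We know of no such description for the Riccati equation, whose stabilizing solution is in general one of exponentially many solutions.

We prove three results.
\begin{enumerate}
\item For every integer polynomial parametrization of $(A,G,Q)$ with $Q\not\equiv0$, the stabilizing solution is polynomially well conditioned in the parameters wherever it exists and $G,Q\succeq0$, except on a small fraction of any given box of parameters (Theorems~\ref{thm:care}--\ref{thm:cond}). The bound holds for finite perturbations, involves neither $\|X\|$ nor a stability margin, and is polylogarithmic in the scaling of the data.
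\item For Gaussian CAREs with $m=o(n/\log n)$ inputs, the mixed and componentwise condition numbers of \cite{DLQ} are exponential in $n/m$ with high probability, while every entry of $X$ is polynomially well conditioned in $(A,B,C)$ (Corollary~\ref{cor:gap}). Thus forming $G=BB^H$ typically turns a well conditioned problem into an exponentially ill conditioned one.
\item For randomly perturbed CAREs with dense, bounded $A,B,C$, a small relative error in norm is attained with high probability in nearly $n^3$ bit operations (Theorem~\ref{thm:alg}). On the Gaussian data above, a cubic method that relies on a small backward error in $G$ needs $\Omega(n^4/m)$.
\end{enumerate}
To our knowledge this is the first smoothed analysis of the conditioning of these equations. The idea is to write $X$, near a typical point, as a quotient of holomorphic functions. We have only exponential bounds for these functions, but their logarithmic derivatives at a random point are controlled by the \emph{logarithms} of those bounds.

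Our notation is as follows.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm. The largest modulus of an entry is $\|v\|_\infty$ for a vector and $\|X\|_{\max}$ for a matrix $X=[x_{ij}]$.
\item $[M_1;M_2]$ is a block column, $M^\dagger$ is the Moore--Penrose inverse, $e_i$ is a coordinate vector and $\mathbf e$ is the vector of ones.
\item If $M(z)$ is holomorphic, then $M^\#(z)=M(\bar z)^H$ is holomorphic and equals $M(z)^H$ for real $z$. At complex parameters, $A^H$ in (\ref{ham}) is read as $A^\#$.
\item The letter $c$ and the constants in $O(\cdot)$ are absolute, and $\log$ is to base two.
\end{itemize}

Section~\ref{sec:pert} proves the perturbation bounds for the CARE and the DARE. Section~\ref{sec:cond} deduces the bounds on condition numbers and compares them with those of \cite{DLQ}. The algorithm is in Section~\ref{sec:alg}, two examples are in Section~\ref{sec:ex}, and Section~\ref{sec:end} discusses the limits of the results.

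\section{Structured Perturbation Bounds}\label{sec:pert}

Let $s\ge2$ be an integer. A \emph{structure of size $s$} is a triple $A(z),G(z),Q(z)$ of $n\times n$ matrices depending on $z\in\R^N$, where $n,N\le s$, with two properties:
\begin{itemize}
\item each entry is a polynomial of degree at most $s$ whose coefficients are Gaussian integers with moduli summing to at most $2^s$;
\item $G(z)$ and $Q(z)$ are Hermitian for real $z$, and $Q\not\equiv0$.
\end{itemize}
Sparse, Toeplitz and companion coefficients, factored or not, give structures of size $O(n^2)$. As in \cite{DLQ}, real and imaginary parts are separate parameters. A \emph{random parameter of size $s$} is
\begin{equation}\label{model}
z_k=\hat z_k+\sigma_ku_k,\qquad |\hat z_k|\le2^s,\qquad 2^{-s}\le\sigma_k\le2^s,
\end{equation}
where $\hat z$ and the $\sigma_k$ are fixed and $u$ is uniform on $[-1,1]^N$. We call $z$ \emph{admissible} if $G(z),Q(z)\succeq0$ and the equation under consideration has a stabilizing solution.

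\subsection{Holomorphic functions at a random point}

The first lemma is a version for the cube of a lemma of Kelley and Meka \cite[Lemma~1.6]{KM} on Gaussian points, which builds on an inequality of Kane.

\begin{lemma}\label{lem:poly}
Let $q$ be a complex polynomial of degree at most $d$, let $u$ be uniform on $[-1,1]^N$, and let $\tau\ge1$. Outside an event of probability at most $6N^2d^3/\tau$,
\[
|q(u+v)-q(u)|\le(e^{\tau\|v\|_\infty}-1)|q(u)|\quad\text{for all }v\in\C^N,
\]
and $|q(u)|\ge\tau^{-d}|q_*|$ for every coefficient $q_*$ of the homogeneous part of $q$ of highest degree.
\end{lemma}
\pf
Let $w(t)$ be a vector polynomial of degree at most $d$ in one variable, and let $E=\{t\in\R:\|w'(t)\|>\beta\|w(t)\|\}$. Put $p=g^Hw$, with $g$ a standard complex Gaussian vector. For $t\in E$, both $|p'(t)|\ge\frac12\|w'(t)\|$ and $|p(t)|\le\frac32\|w(t)\|$ hold with probability at least $e^{-1/4}-e^{-9/4}>\frac12$. Then $|p'(t)|>\beta|p(t)|/3$. For each fixed $p$, this inequality can hold only within distance $3d/\beta$ of one of at most $d$ roots. By Fubini's theorem, $E$ has measure at most $12d^2/\beta$.

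Let $q^{(j)}$ be the vector of all $N^j$ partial derivatives of order $j$. Apply the above, with $\beta=\tau/N$, to each $q^{(j)}$, $j<d$, in each coordinate. Outside an event of probability $6N^2d^3/\tau$ we get $\|q^{(j+1)}(u)\|\le\tau N^{-1/2}\|q^{(j)}(u)\|$ for all $j$. Hence $\|q^{(j)}(u)\|\le\tau^jN^{-j/2}|q(u)|$. Taylor's formula gives the first assertion, and $j=\deg q$ gives the second.
\qed

A nonzero polynomial in $z$ of degree at most $d$ with Gaussian integer coefficients has, as a polynomial in the variable $u$ of (\ref{model}), a coefficient $q_*$ with $|q_*|\ge2^{-sd}$.

\begin{lemma}\label{lem:hol}
Let $f$ be holomorphic with $|f|\le2^L$ on the polydisc of radius $4$ about $0\in\C^N$, where $L$ is a positive integer. Let $u$ be uniform on $[-1,1]^N$ and $\tau\ge1$. Outside an event of probability at most $48N^2L^3/\tau$,
\[
|f(u+v)-f(u)|\le6\tau\|v\|_\infty\max\{|f(u)|,2^{-L}\}\quad\text{whenever }\|v\|_\infty\le1/\tau .
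\]
\end{lemma}
\pf
Let $q$ be the Taylor polynomial of $f$ of degree $2L$, and put $g=f-q$. By Cauchy's estimate, the homogeneous part of $f$ of degree $j$ is at most $2^{L-j}$ on the polydisc of radius $2$. So $|g|\le2^{-L}$ there, and the Schwarz lemma gives $|g(u+v)-g(u)|\le2^{1-L}\|v\|_\infty$. Outside the exceptional event of Lemma~\ref{lem:poly},
$|q(u+v)-q(u)|\le2\tau\|v\|_\infty(|f(u)|+2^{-L})$. Add the two bounds.
\qed

\subsection{CARE}

Although $X$ may be very large, $A$ is always small in the seminorm that $X$ defines.

\begin{lemma}\label{lem:energy}
Let $G,Q\succeq0$, let $X$ be stabilizing, and let $\|H\|\le h$. Then
\[
\tr(GX)\le2nh,\qquad A^HXA\preceq\alpha^2X,\quad\text{where }\alpha=5n^2h .
\]
\end{lemma}
\pf
The eigenvalues of $A$ and $F$ have modulus at most $h$, so $\theta:=\tr(GX)=\tr A-\tr F\le2nh$. If $Xv=0$, then (\ref{care}) gives $v^HQv=0$, hence $Qv=0$ and $XAv=0$. Thus $A$ acts on $\C^n/\ker X$, on which $X$ defines an inner product. Let $\tilde A$ be an upper triangular matrix of this action in an orthonormal basis. Its diagonal entries are eigenvalues of $A$. Since $A^HX+XA\preceq XGX\preceq\theta X$, the matrix $E=\theta I-\tilde A-\tilde A^H$ is positive semidefinite, and $\tr E\le n\theta+2nh\le4n^2h$. The strictly upper triangular parts of $\tilde A$ and $-E$ agree. Therefore $\|\tilde A\|\le h+\|E\|_F\le h+\tr E\le\alpha$.
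\qed

\begin{theorem}\label{thm:care}
Consider the CARE with a structure and a random parameter $z$ of size $s$. For $0<\delta\le\frac12$ put $\ell=s+\log(1/\delta)$ and $\kappa=\ell^c/\delta$, where $c$ is a sufficiently large absolute constant. Outside an event of probability at most $\delta$ the following holds. If $z$ is admissible, $\epsilon\le1/\kappa$, and $\Delta z$ is any real vector with $|\Delta z_k|\le\epsilon\sigma_k$ for all $k$, then the equation at $z+\Delta z$ has a stabilizing solution $X+\Delta X$, and
\begin{equation}\label{main}
|\Delta x_{ij}|\le\kappa\,\epsilon\,\max\{|x_{ij}|,\,2^{-s}\|X\|_{\max}\}\quad\text{for all }i,j .
\end{equation}
In particular, $\|\Delta X\|_{\max}\le\kappa\epsilon\|X\|_{\max}$.
\end{theorem}
\pf
We work in the variable $u$, and call a quantity \emph{moderate} if it is at most $2^{\ell^{O(1)}}$. For complex $u$ with $\|u\|_\infty\le5$ we have $\|H\|\le h$, with $h\ge1$ moderate.

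\smallskip\noindent\emph{Step 1: a decomposition of the cube.}
Let $p$ be the largest number of distinct eigenvalues of $H(z)$ over $z\in\C^N$, and put
\[
\Psi=\det\big[\tr H^{i+j}\big]_{i,j=0}^{p-1}.
\]
By the Vandermonde factorization, $\Psi=\prod_in_i\prod_{i<j}(\lambda_i-\lambda_j)^2$ where $H$ has $p$ distinct eigenvalues $\lambda_i$ with multiplicities $n_i$, and $\Psi=0$ elsewhere. Thus $\Psi$ is a nonzero polynomial in $z$ with Gaussian integer coefficients and degree at most $d=4s^3$. Put
\[
a=6N^2d^3,\qquad J=\lceil\log(40a/\delta)\rceil,\qquad\eta=\tfrac13\,2^{-(s+J)d}.
\]
A dyadic subcube of $[-1,1]^N$ has \emph{level} $j$ if its side is $2^{1-j}$. Its \emph{polydisc} is the open complex polydisc with the same centre and radius $4\cdot2^{-j}$. Call the cube \emph{regular} if $|\Psi|\ge\eta$ on its polydisc.

For $j\le J$, the point $u$ lies in an irregular cube of level $j$ with probability at most $10a2^{-j}$. This is trivial if $2^j<10$. Otherwise apply Lemma~\ref{lem:poly} with $\tau=2^j/10$. Outside its exceptional event, $|\Psi(u+v)|\ge(2-e^{1/2})|\Psi(u)|\ge\eta$ for $\|v\|_\infty\le5\cdot2^{-j}$, so the cube is regular.

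Consider the maximal regular cubes of level at most $J$. They cover all but a set of probability $\delta/4$. Those of level $j$ have total probability at most $20a2^{-j}$, because for $j\ge1$ their parents are irregular. Let $\mathcal C$ be the family of those that contain an admissible point.

\smallskip\noindent\emph{Step 2: a holomorphic numerator and denominator.}
Fix a cube in $\mathcal C$. On its polydisc $H$ has exactly $p$ distinct eigenvalues. Since $|\Psi|\ge\eta$, their mutual distances are at least some $\gamma\le1$ with $1/\gamma$ moderate. The polydisc is simply connected, so the eigenvalues $\lambda_i$ and their Riesz projectors $P_i$ are holomorphic on it. On the circle $|\lambda-\lambda_i|=\gamma/2$,
\[
\|(\lambda I-H)^{-1}\|\le\frac{\|\lambda I-H\|^{2n-1}}{|\det(\lambda I-H)|}\le(3h)^{2n-1}(2/\gamma)^{2n}.
\]
Hence $\|P_i\|$ is moderate on the whole polydisc.

At real points $H$ is Hamiltonian, so $-\bar\lambda_i=\lambda_{\pi(i)}$ for a permutation $\pi$. By continuity $\pi$ is constant on the real part of the polydisc. It has no fixed point, because the cube contains an admissible point. Thus, on this real part, each $\re\lambda_i$ has constant sign and modulus at least $\gamma/2$.

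Let $R=[R_1,R_2]$, with two blocks of $n$ columns, be the sum of the $P_i$ for which this sign is positive. Define
\[
D=\det(R_2^\#R_2),\qquad M=[m_{ij}]=-\operatorname{adj}(R_2^\#R_2)\,R_2^\#R_1 .
\]
These are holomorphic and of moderate size on the polydisc. At a real point, $\ker R$ is the stable subspace of $H$ and has dimension $n$. If $D\ne0$ there, then $R_2$ is injective, so $\ker R$ is the range of some $[I;X]$. Then $X$ is the stabilizing solution, and $R_1+R_2X=0$ gives $X=M/D$. Conversely, at an admissible point $[-X,I]$ annihilates the range of $I-R$. Hence $[-X,I]R_2=I$, and
\begin{equation}\label{Dlow}
D\ge(1+\|X\|)^{-2n}.
\end{equation}

\smallskip\noindent\emph{Step 3: $\|X\|$ and $1/\|X\|$ are moderate.}
Put $\Gamma=\sum_{j<n}A^jG(A^H)^j$. Apply Lemma~\ref{lem:poly}, with $\tau=8a/\delta$, to a nonzero entry of $Q$ and to the lowest coefficient of the characteristic polynomial of $\Gamma$ that is not identically zero. Both have degree at most $d$. Outside an event of probability $\delta/4$, both have moderate reciprocals. Fix an admissible point outside this event and in a cube of $\mathcal C$.

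Up to sign, the chosen coefficient is the product of the nonzero eigenvalues of $\Gamma$, and $\|\Gamma\|$ is moderate. So $\Gamma\succeq g\Pi$, where $\Pi$ is the orthogonal projector onto the range of $\Gamma$ and $1/g$ is moderate. For $X_0=\Pi X\Pi$, Lemma~\ref{lem:energy} gives
\[
g\|X_0\|\le\tr(X\Gamma)\le2nh\sum_{j<n}\alpha^{2j}.
\]
Thus $X_0$ and $F_0=A-GX_0$ have moderate norms.

The range of $\Pi$ is invariant under $A$ and contains the range of $G$. So $F_0$ and $F$ leave it invariant, agree on it, and induce the same map on the quotient. They therefore have the same eigenvalues, whose real parts are at most $-\gamma/2$. The operator $Z\mapsto F_0^HZ+ZF_0$ has eigenvalues of modulus at least $\gamma$. Its inverse, in the Frobenius norm, is bounded by $(2\|F_0\|)^{n^2-1}\gamma^{-n^2}$, which is moderate. By (\ref{care}),
\[
F_0^HX+XF_0=-Q-X_0GX_0+(X-X_0)G(X-X_0).
\]
Consequently $0\preceq X\preceq\int_0^\infty e^{tF_0^H}(Q+X_0GX_0)e^{tF_0}\,dt$, and $\|X\|$ is moderate. So is $1/\|X\|$, because
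\begin{equation}\label{Xlow}
\|Q\|\le2\|A\|\|X\|+\|G\|\|X\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
By Steps 2 and 3 and (\ref{Dlow}), there is an integer $L=\ell^{O(1)}$ such that $|D|,|m_{ij}|\le2^L$ on all the polydiscs and
\[
2^{-L}\le D\min\{1,\,2^{-s}\|X\|_{\max}\}
\]
at every point considered in Step 3. Let $\tau_0\ge2^J$. Rescale each cube of level $j$ in $\mathcal C$ to $[-1,1]^N$, and apply Lemma~\ref{lem:hol} with $\tau=2^{-j}\tau_0$ to $D$ and to the entries of $M$. The exceptional sets have total probability at most
\[
\sum_{j=0}^J20a2^{-j}\cdot\frac{48(n^2+1)N^2L^3\,2^j}{\tau_0}.
\]
This is at most $\delta/4$ for some $\tau_0=\ell^{O(1)}/\delta$.

Let $u$ be admissible and outside the three exceptional events, and let $v$ be real with $\|v\|_\infty\le\epsilon\le1/(24\tau_0)$. In passing from $u$ to $u+v$,
\[
|\Delta D|\le6\tau_0\epsilon D\le D/2,\qquad
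|\Delta m_{ij}|\le6\tau_0\epsilon D\max\{|x_{ij}|,2^{-s}\|X\|_{\max}\}.
\]
So $D+\Delta D\neq0$, the stabilizing solution exists at $u+v$, and $\Delta x_{ij}=(\Delta m_{ij}-x_{ij}\Delta D)/(D+\Delta D)$. This proves (\ref{main}) for any $\kappa\ge24\tau_0$.
\qed

A structure of size $s$ also has every larger size. The threshold $2^{-s}$ in (\ref{main}) can therefore be lowered to $2^{-t}$ at a cost polynomial in $t$.

\subsection{DARE}

The class of structures is large enough to contain the Cayley transform of a DARE.

\begin{theorem}\label{thm:dare}
Theorem~\ref{thm:care} also holds for the DARE (\ref{dare}), with $Y$ in place of $X$.
\end{theorem}
\pf
Put
\[
\mathcal M=\begin{bmatrix}A&0\\-Q&I\end{bmatrix},\qquad
\mathcal L=\begin{bmatrix}I&G\\0&A^H\end{bmatrix},\qquad
\mathcal N=\mathcal M+\mathcal L .
\]
A Hermitian $Y$ is the stabilizing solution exactly when $I+GY$ is invertible and
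\begin{equation}\label{pencil}
\mathcal M[I;Y]=\mathcal L[I;Y]A_d
\end{equation}
for some $A_d$ of spectral radius less than one. In that case block elimination gives $\det\mathcal N=\det(I+GY)|\det(I+A_d)|^2\ne0$. We may thus assume $\det\mathcal N\not\equiv0$. Conversely, (\ref{pencil}) implies $\mathcal N[I;Y]=[I;A_d^HY](I+GY)(I+A_d)$. So the invertibility of $I+GY$ follows from that of $\mathcal N$.

Exchanging the block columns of $\mathcal N$ gives a Hermitian matrix. Hence $\det\mathcal N$ is real and, where it is nonzero,
\[
\mathcal N^{-1}=\begin{bmatrix}A_1&-G_1\\Q_1&A_1^H\end{bmatrix},\qquad
H_1:=\mathcal N^{-1}(\mathcal M-\mathcal L)=\begin{bmatrix}I-2A_1&-2G_1\\-2Q_1&-(I-2A_1)^H\end{bmatrix},
\]
with $G_1,Q_1$ Hermitian. The four blocks of $\mathcal N\mathcal N^{-1}=I$ yield
\[
Q_1=A_1^HQA_1+Q_1GQ_1,\qquad G_1=A_1GA_1^H+G_1QG_1 .
\]
So $G_1,Q_1\succeq0$ when $G,Q\succeq0$. If $Q_1=0$, then $A_1$ is invertible and $Q=0$. Equation (\ref{pencil}) is equivalent to $H_1[I;Y]=[I;Y]F_1$ with the stable matrix $F_1=(A_d+I)^{-1}(A_d-I)$.

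It follows that $(\det\mathcal N)^2H_1$ is the Hamiltonian matrix of a CARE structure of size $O(s^2)$. It vanishes where $\det\mathcal N=0$, and neither equation has a stabilizing solution there. Elsewhere the two equations have the same stabilizing solution, if any. Points admissible for the DARE are admissible for this CARE, so Theorem~\ref{thm:care} applies.
\qed

\section{Structured Mixed and Componentwise Condition Numbers}\label{sec:cond}

For an admissible $z$, the mixed and componentwise condition numbers \cite{GK} with respect to the parameters are
\[
\mpar=\lim_{\epsilon\to0}\sup_{|\Delta z|\le\epsilon|z|}\frac{\|\Delta X\|_{\max}}{\epsilon\|X\|_{\max}},\qquad
\cpar=\lim_{\epsilon\to0}\sup_{|\Delta z|\le\epsilon|z|}\max_{i,j}\frac{|\Delta x_{ij}|}{\epsilon|x_{ij}|},
\]
and likewise for the DARE. We set both equal to $1$ at other $z$. The \emph{dense factored structure} is (\ref{factored}) with $1\le m,r\le n$. Its parameters are all the entries of $A,B,C$ in the real case, and all their real and imaginary parts in the complex case. It has size $6n^2$.

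\begin{theorem}\label{thm:cond}
Consider the CARE or the DARE with a structure and a random parameter of size $s$. Suppose that $\sigma_k\ge\sigma|\hat z_k|$ for all $k$, where $0<\sigma\le1$. Then, for $0<\delta\le\frac12$,
\[
\Prob\Big(\mpar>\frac{(s+\log(1/\delta))^c}{\sigma\delta}\Big)\le\delta,
\qquad
\mathbf E\log\max\{1,\mpar\}=O\Big(\log\frac s\sigma\Big).
\]
For the dense factored structure, both bounds also hold for $\cpar$.
\end{theorem}
\pf
Since $|z_k|\le2\sigma_k/\sigma$, the tail bound for $\mpar$ follows from Theorems~\ref{thm:care} and \ref{thm:dare}. Integrating over $\delta$ gives the expectation.

In the dense factored structure almost every system is controllable and observable, so $X\succ0$. Fix $i\ne j$ and let $T=I+te_ie_j^T$, where $0\le t\le1$. The linear map $(A,B,C)\mapsto(T^{-1}AT,T^{-1}B,CT)$ preserves volume and multiplies $\|z\|_\infty$ by at most $4$. For either equation it replaces the solution $X$ by $T^HXT$, and so it adds $t$ to $x_{ij}/x_{ii}$.

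Let $E$ be the part of the box (\ref{model}) where $|x_{ij}|<\eta x_{ii}$. Its images for $t=0,2\eta,4\eta,\dots$ are disjoint and lie in the cube $\|z\|_\infty\le2^{s+3}$. Comparing volumes gives $\Prob(E)\le2\eta\,2^{(2s+3)N}$. Take $\eta=\delta\,2^{-(2s+3)N}/(4n^2)$. With probability at least $1-\delta/2$ we then have $|x_{ij}|\ge\eta x_{ii}$ for all $i,j$. This implies $x_{jj}\ge|x_{ij}|^2/x_{ii}\ge\eta^2x_{ii}$, so every entry has modulus at least $\eta^3\|X\|_{\max}$. Now use (\ref{main}) with size $\lceil3\log(1/\eta)\rceil$ and probability $\delta/2$.
\qed

Let $\msym$ and $\csym$ be the mixed and componentwise condition numbers of the CARE defined in \cite{DLQ}. They allow all componentwise relative perturbations of $A,G,Q$ that keep $G$ and $Q$ Hermitian and positive semidefinite. We now bound them from below. The first half of the proof is the classical combination of Kalman's inequality \cite{Kalman} with a Blaschke product.

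\begin{theorem}\label{thm:low}
Let $G,Q\succeq0$ with $\operatorname{rank}G\le m$, and let $X$ be the stabilizing solution of the CARE. Let $a=\|A\|>0$, let $g=\min_ig_{ii}$, and let $\Sigma$ be the sum of the positive real parts of the eigenvalues of $A$. Then
\[
\|G\|\|X\|\ge a\big(2^{\Sigma/(2am)}-1\big).
\]
If $X\ne0$ and $a\|X\|\ge4\|Q\|$, then $\msym\ge g\|X\|/(4an)$.
\end{theorem}
\pf
Put $\phi(\lambda)=\det(\lambda I-A)/\det(\lambda I-F)$. Let $\lambda$ be imaginary and not an eigenvalue of $A$, and put $R=(\lambda I-A)^{-1}$. Evaluating $|\det(\lambda I-H)|$ from both sides of (\ref{ham}) gives $|\phi(\lambda)|^{-2}=\det(I+R^HQRG)\ge1$. The function $\phi$ is bounded and holomorphic in the right half plane, and it vanishes at the eigenvalues $\lambda_i$ of $A$ that lie there. By the maximum principle,
\[
|\phi(2a)|^{-2}\ge\prod_i\frac{|2a+\bar\lambda_i|^2}{|2a-\lambda_i|^2}\ge\prod_i\Big(1+\frac{\re\lambda_i}{a}\Big)\ge2^{\Sigma/a}.
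\]
Also $|\phi(2a)|^{-1}=|\det(I+GX(2aI-A)^{-1})|\le(1+\|G\|\|X\|/a)^m$. This proves the first bound.

The perturbation $\Delta G=\epsilon G_d$, where $G_d$ is the diagonal part of $G$, is allowed in $\msym$. The derivative of $X$ in this direction is
\[
\dot X=-\int_0^\infty e^{tF^H}XG_dXe^{tF}\,dt .
\]
Let $v$ be a unit eigenvector of $X$ for $\xi=\|X\|$. Put $x(t)=e^{tF}v$, $y=Xx$ and $\beta=\int_0^\infty\|y\|^2dt$, so that $\|\dot X\|\ge g\beta$. From (\ref{care}) we have $y'=-A^Hy-Qx$ and $\int_0^\infty x^HQx\,dt\le\xi$. Therefore
\[
\xi^2=\|y(0)\|^2\le2a\beta+2\sqrt{\beta\|Q\|\xi}\le2a\beta+\xi\sqrt{a\beta}.
\]
This forces $\beta\ge\xi^2/(4a)$. Finally, $\msym\ge\|\dot X\|/(n\xi)$.
\qed

\begin{corollary}\label{cor:gap}
Let $A,B,C$ have independent real $\mathcal N(0,1/n)$ entries, with $1\le r\le n$ and $1\le m=o(n/\log n)$. With probability tending to one as $n\to\infty$, the CARE with the dense factored structure satisfies
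\[
\mpar\le\cpar\le n^{c},\qquad\csym\ge\msym\ge2^{n/(31m)} .
\]
\end{corollary}
\pf
A standard normal variable is distributed as the product of a $\chi_3$ variable and an independent uniform variable on $[-1,1]$. Conditioning on the $\chi_3$ factors gives the model (\ref{model}) with $\hat z=0$. With probability tending to one, all $\sigma_k$ lie in $[n^{-2},1]$. Theorem~\ref{thm:cond} with $\delta=1/n$ gives the upper bound, and its proof shows that $X$ almost surely has no zero entry.

By the circular law \cite{TV} and the standard bounds for Gaussian matrix norms, $\Sigma/n\to2/(3\pi)>1/5$ in probability. So with probability tending to one, $\Sigma\ge n/5$, $1\le a\le3$ and $\|G\|,\|Q\|\le9$. Also $g\ge\min_ib_{i1}^2\ge n^{-4}$ with probability tending to one. Theorem~\ref{thm:low} then gives $\|X\|\ge a(2^{n/(30m)}-1)/9$ and, for large $n$, $\msym\ge(2^{n/(30m)}-1)/(36n^5)$.
\qed

The normwise condition numbers of \cite{Byers,KH,Sun,DLQ} allow the same perturbation, so they too are exponential in $n/m$. The effect is not confined to first order. By Lemma~\ref{lem:energy}, the solution for $G+\epsilon G_d$, $0<\epsilon\le1$, has norm at most $n^{O(1)}/\epsilon$. It can be close to $X$ only if $\log(1/\epsilon)=\Omega(n/m)$.

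\section{Accurate Solution in Nearly Cubic Time}\label{sec:alg}

In this section we consider the CARE with the real or complex dense factored structure, and the model (\ref{model}) with $|\hat z_k|\le1$ and $\sigma\le\sigma_k\le1$. By the conditioning argument above, this includes the Gaussian data of Corollary~\ref{cor:gap}. Let $0<\epsilon\le\frac12$ and $\nu=n/(\sigma\epsilon)$. We call a quantity \emph{polynomial} if it is at most $\nu^{O(1)}$, and $\widetilde O$ hides powers of $\log\nu$. With fast integer arithmetic, an operation on numbers of polynomial length $b$ costs $\widetilde O(b)$ bit operations.

Theorem~\ref{thm:care} allows us to diagonalize $A$ in low precision. The remaining work needs about $n/m$ bits, but only about $n^2m$ arithmetic operations.

\subsection{Reduction to a Cauchy-like system}

Bounds like those in part (i) below are known for Gaussian perturbations \cite{BGKS,JSS}, and part (ii) uses a staircase argument as in \cite{Tsiamis}. Both follow quickly from Lemma~\ref{lem:poly}.

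\begin{lemma}\label{lem:typical}
There is $\rho=\nu^{-O(1)}$ such that, with probability at least $1-1/n$, every triple $(A,B,C)$ over the same field within distance $\rho$ of the random data has the following properties.
\begin{enumerate}
\item[(i)] The eigenvalues of $\diag(A,-A^H)$ are simple and at least $\rho$ apart, the spectral projectors of $A$ have polynomial norms, and $\|C\|\ge\rho$.
\item[(ii)] The pair $(A,B)$ is controllable, and the stabilizing solutions $X_\pm$ for $(\pm A,B,C)$ satisfy $\|X_\pm\|\le\nu^{O(n/m)}$.
\end{enumerate}
\end{lemma}
\pf
Let $K_t=[B,AB,\dots,A^{t-1}B]$ for $t\le k=\lceil n/m\rceil$. Let $q$ be the product of $c_{11}$, the discriminant of the characteristic polynomial of $\diag(A,-A^\#)$, the determinants $\det(K_t^\#K_t)$ for $t<k$, and $\det(K_kK_k^\#)$. This is a nonzero polynomial of degree $n^{O(1)}$. By Lemma~\ref{lem:poly}, for suitable $\rho$ and with probability at least $1-1/n$, it has no complex zero within distance $3\rho$ of the random parameter in $\|\cdot\|_\infty$. So it has none within distance $2\rho$ of the given triple.

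In particular $|c_{11}|\ge\rho$, and $\diag(A+E,-A^H-E^T)$ has simple eigenvalues for every complex $E$ with $\|E\|\le\rho$. Let $a_i$ be the eigenvalues of $A$. Taking $E=tI$ gives $|a_i+\bar a_j|\ge\rho$. Changing one diagonal entry of a Schur form gives $|a_i-a_j|\ge\rho$ for $i\ne j$. For unit vectors $v,w$, the eigenvalues of $A+tvw^H$ are holomorphic in $|t|<\rho$. Their derivatives at zero are $w^HP_iv$, where the $P_i$ are the spectral projectors. Cauchy's estimate gives $\|P_i\|\le1+\|A\|/\rho$. This proves (i).

Each $K_t$ has full rank, so $(A,B)$ is controllable and $X_\pm$ exist. Let $\Pi_t$ be the orthogonal projector onto the range of $K_t$, with $\Pi_0=0$. Let the columns of $V_t$ be an orthonormal basis of the range of $\Pi_t-\Pi_{t-1}$. Put $R_1=V_1^HB$ and $R_t=V_t^HAV_{t-1}$ for $t\ge2$. All singular values of these matrices are at least $\rho$. Otherwise a change $V_1E$ in $B$, or $V_tEV_{t-1}^H$ in $A$, with $\|E\|<\rho$ would lower the rank of $K_t$ and produce a zero of $q$. Now
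\[
V_1=BR_1^{-1},\qquad V_t=(I-\Pi_{t-1})AV_{t-1}R_t^\dagger .
\]
For $\beta_t=\|X_\pm^{1/2}\Pi_t\|$, Lemma~\ref{lem:energy} therefore gives $\beta_1\le\sqrt{2nh}/\rho$ and $\beta_t\le(1+2\alpha/\rho)\beta_{t-1}$, with $h$ and $\alpha$ polynomial. Since $\beta_k^2=\|X_\pm\|$, (ii) follows.
\qed

Suppose now that $A=\Lambda=\diag(a_1,\dots,a_n)$, that all $a_i+\bar a_j\ne0$, and that $(\Lambda,B)$ is controllable. Lyapunov equations in $\Lambda$ are then solved entry by entry. Define $Z$ by $\Lambda^HZ+Z\Lambda=-Q$, and put
\begin{equation}\label{Hhat}
\Theta=\diag(\Lambda,-\Lambda^H),\quad U_1=[B;-ZB],\quad U_2=[ZB;B],\quad\hat H=\Theta-U_1U_2^H .
\end{equation}

\begin{lemma}\label{lem:red}
Let $E=\frac12[I,0]\sign(\hat H)U_1$. The stabilizing solution $X$ is determined by
\begin{equation}\label{three}
\Lambda W+W\Lambda^H=BE^H+EB^H,\qquad WK=E+\tfrac12B,\qquad\Lambda^HX+X\Lambda=KK^H-Q .
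\end{equation}
Here $-2W$ is the upper right block of $\sign(\hat H)$, and $W^{-1}=X_++X_-\succ0$. For imaginary $\lambda$ and $R=(\lambda I-\Theta)^{-1}$,
\begin{equation}\label{res}
\|(\lambda I-\hat H)^{-1}\|\le\|R\|+\|R\|^2\|U_1\|\|U_2\| .
\end{equation}
\end{lemma}
\pf
Define $W\succ0$ by $FW+WF^H=-G$. Since $\hat H=T_Z^{-1}HT_Z$, (\ref{ham}) gives
\[
\sign(\hat H)=T_{X-Z}\begin{bmatrix}-I&-2W\\0&I\end{bmatrix}T_{X-Z}^{-1}.
\]
As $T_{X-Z}^{-1}U_1=[B;-XB]$, we get $E=WXB-\frac12B$. With $K=XB$, the equations (\ref{three}) follow.

The formula for $W^{-1}$ goes back to Willems \cite{Willems}. Indeed, substitution shows that $X-W^{-1}$ solves (\ref{care}). Its closed loop matrix $-WF^HW^{-1}$ has all eigenvalues in the right half plane, so $W^{-1}-X=X_-$.

Finally, the equation for $Z$ gives, for imaginary $\lambda$,
\[
I+U_2^HRU_1=I+B^H(\lambda I-\Lambda)^{-H}Q(\lambda I-\Lambda)^{-1}B\succeq I .
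\]
The Sherman--Morrison--Woodbury formula now yields (\ref{res}).
\qed

\subsection{Two solvers in high precision}

The first solver is a recursive form of iterative refinement.

\begin{lemma}\label{lem:refine}
Let $S$ have order $2n$, with $\|S\|$ and $\|S^{-1}\|$ polynomial. Let $E$ have $O(m)$ columns and polynomial norm, and let $b$ be polynomial. Then $S^{-1}E$ can be computed to within $2^{-b}$ in $\widetilde O(n^3+n^2mb)$ bit operations.
\end{lemma}
\pf
We may assume $\|E\|\le1$. By Householder QR with $O(\log\nu)$ bits, compute once a matrix $M$ with $\|I-SM\|\le1/16$. Put $b_j=2^j+2$. We define procedures of level $j$ that return $Y$ with $\|E-SY\|\le2^{-b_j}$ for any $\|E\|\le1$. At level $0$, multiply a rounded copy of $E$ by $M$. At level $j+1$, obtain $Y_1$ from level $j$ and compute $E_1\approx E-SY_1$ to within $2^{-2b_j}$. Apply level $j$ to $2^{b_j-1}E_1$ to obtain $Y_2$, and return $Y_1+2^{1-b_j}Y_2$. The residual is at most $3\cdot2^{-2b_j}\le2^{-b_{j+1}}$.

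Level $j+1$ makes two calls to level $j$ and $O(n^2m)$ operations on numbers of $O(2^j+\log\nu)$ bits. It suffices to reach $2^j=O(b+\log\nu)$.
\qed

The second solver is the generalized Schur algorithm for Cauchy-like matrices \cite{GKO}. We need the fact that its precision does not grow with the number of elimination steps. For a generator $\cG=[B,E]$, let $\cW(\cG)$ denote the solution $W$ of the first equation in (\ref{three}).

\begin{lemma}\label{lem:schur}
Suppose that $W=\cW(\cG)\succ0$, and that $n$, $|a_i|$, $|a_i+\bar a_j|^{-1}$, $\|\cG\|$, $\|W\|$ and $\|W^{-1}\|$ are at most $2^L$, where $L\ge1$. Then $W^{-1}\cG$ can be computed to within $2^{-L}$ by $O(n^2m)$ operations on numbers of $O(L)$ bits.
\end{lemma}
\pf
Let $d_j$ be the $j$th diagonal entry of $\cW(\cG_j)$, and let $l_j=\cW(\cG_j)e_j/d_j$. Multiplying the Lyapunov equation by $I-l_je_j^T$ on the left, and by its adjoint on the right, gives
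\[
\cW(\cG_j-l_je_j^T\cG_j)=\cW(\cG_j)-d_jl_jl_j^H .
\]
Starting from $\cG_1\approx\cG$, compute $\cG_{j+1}\approx\cG_j-l_je_j^T\cG_j$ with $b$ fractional bits, and set its first $j$ rows to zero. A step costs $O(nm)$ operations. Below, $\cG_j$ is the computed generator, and $d_j,l_j$ are the exact quantities defined by it.

We claim that, if $b$ is a large enough multiple of $L$,
\[
d_j\ge2^{-L-1},\qquad\|l_j\|\le2^{2L+2},\qquad\|\cG_j\|\le2^{3L+4}.
\]
Assume this for all indices less than $j$. Each step so far has then made an error at most $2^{O(L)-b}$, so
\[
W'=\sum_{i<j}d_il_il_i^H+\cW(\cG_j),\qquad\cG'=\sum_{i<j}l_ie_i^T\cG_i+\cG_j
\]
are within $2^{O(L)-b}$ of $W$ and $\cG$. Hence $W'\succ0$, and $W'$, its inverse and $\cG'$ have norms at most $2^{L+1}$. Partition $W'$ after row and column $j-1$. The first identity is a partial Cholesky factorization, so the nonzero block of $\cW(\cG_j)$ is the Schur complement of $W'_{11}$. This bounds $d_j$ and $l_j$. The matrix $[-W'_{21}(W'_{11})^{-1},I]$ annihilates $l_1,\dots,l_{j-1}$, so it maps $\cG'$ to the last $n-j+1$ rows of $\cG_j$. This bounds $\cG_j$ and proves the claim.

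At the end, $\sum_id_il_il_i^H$ is within $2^{O(L)-b}$ of $W$. Its triangular and diagonal factors, and their inverses, have norms $2^{O(L)}$. Substitution with the computed factors therefore gives $W^{-1}\cG$ with error $2^{O(L)-b}$.
\qed

\subsection{The algorithm}

If $Y$ commutes with $\hat H$, then
\begin{equation}\label{disp}
\Theta Y-Y\Theta=U_1(U_2^HY)-(YU_1)U_2^H .
\end{equation}
When $\Theta$ has distinct diagonal entries, (\ref{disp}) gives the off-diagonal entries of $Y$ from $U_2^HY$ and $YU_1$. The row sums $Y\mathbf e$ then give the diagonal. For an arbitrary $Y$, let $\mathcal R(Y)$ be the matrix built in this way from $U_2^HY$, $YU_1$ and $Y\mathbf e$, at a cost of $O(n^2m)$ operations. The map $\mathcal R$ is linear and fixes every matrix that commutes with $\hat H$. We combine it with Roberts' iteration \cite{Roberts} for the sign function. Similar displacement structure was used in \cite{BMP} for a nonsymmetric Riccati equation.

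\begin{enumerate}
\item Compute $A\approx V\Lambda V^{-1}$, $\hat B\approx V^{-1}B$ and $\hat C\approx CV$, with entries of $O(\log\nu)$ bits.
\item For the triple $(\Lambda,\hat B,\hat C)$, form the matrices (\ref{Hhat}) with $b=O((n/m)\log\nu+\log^2\nu)$ bits.
\item Starting from $S_0=\hat H$, take $O(\log\nu)$ steps $S_{j+1}=\frac12(S_j+\mathcal R(S_j^{-1}))$. Obtain $U_2^HS_j^{-1}$, $S_j^{-1}U_1$ and $S_j^{-1}\mathbf e$ from Lemma~\ref{lem:refine}.
\item Form $E$ from the last iterate and solve (\ref{three}), using Lemma~\ref{lem:schur} for $K$. Call the result $\hat X$.
\item Round $\hat X$ to $O(\log\nu)$ bits relative to its largest entry, and return $V^{-H}\hat XV^{-1}$ in floating point form.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Consider the CARE with the real or complex dense factored structure, $1\le m,r\le n$, and the model (\ref{model}) with $|\hat z_k|\le1$ and $\sigma\le\sigma_k\le1$. Given $\sigma$, $0<\epsilon\le\frac12$ and the binary digits of the data, the algorithm uses $n^3\log^{O(1)}(n/(\sigma\epsilon))$ bit operations. With probability $1-O(1/n)$ over the data and its own random bits, it returns $\tilde X$ with $\|\tilde X-X\|\le\epsilon\|X\|$.
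\end{theorem}
\pf
We stop the algorithm if it exceeds the stated cost. Assume the conclusions of Lemma~\ref{lem:typical} and of Theorem~\ref{thm:care} with $\delta=1/(2n)$, so that $\kappa$ is polynomial.

For Step 1 we use \cite[Corollary~1.7]{BGKS}. If $\|A\|\le1$ and $\chi$ bounds the eigenvector condition number divided by the eigenvalue gap, that result gives the eigenvalues and unit eigenvectors to within $\eta$ in $n^3\log^{O(1)}(n\chi/\eta)$ bit operations, with probability $1-O(1/n)$. After scaling $A$, Lemma~\ref{lem:typical}(i) makes $\chi$ polynomial. It also bounds $\|V^{\pm1}\|$ by a polynomial independent of $\eta$, once $\eta$ is small. For real data the gap lets us recognize real eigenvalues and conjugate pairs. We then divide each eigenvector by its largest entry and impose exact conjugate symmetry on $V,\Lambda,\hat B,\hat C$.

The triple $(V\Lambda V^{-1},V\hat B,\hat CV^{-1})$ is thus over the same field as the data and within $\eta\nu^{O(1)}$ of them. Choose $\eta=\nu^{-O(1)}$ so small that Lemma~\ref{lem:typical} applies to this triple and that, by Theorem~\ref{thm:care}, its solution is within $\epsilon\|X\|/2$ of $X$. This solution is $V^{-H}X_*V^{-1}$, where $X_*$ is the solution for $(\Lambda,\hat B,\hat C)$. By (\ref{Xlow}), $1/\|X_*\|$ is polynomial. It therefore suffices to compute $X_*$ to within a small enough power of $1/\nu$. Steps 1 and 5, and forming $\hat C^H\hat C$ exactly, cost $\widetilde O(n^3)$.

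By (\ref{res}), some polynomial $\mu\ge1$ bounds both $\|\hat H\|$ and the resolvent of $\hat H$ on the imaginary axis. The eigenvalues of $\hat H$ lie in the two rectangles
\[
\frac1{2\mu}\le\pm\re\lambda\le2\mu,\qquad|\operatorname{Im}\lambda|\le2\mu,
\]
and the resolvent is at most $2\mu$ on their boundaries. The exact iterates in Step 3 commute with $\hat H$, so they are the Newton iterates $S_j=f_j(\hat H)$, where
\[
f_j(\lambda)=\frac{1+w^{2^j}}{1-w^{2^j}},\qquad w=\frac{\lambda-1}{\lambda+1}.
\]
The function $f_j$ is odd, and $|w|\le1-1/(13\mu^3)$ on the right rectangle. Cauchy's formula gives
\[
\|S_j^{\pm1}\|\le\mu^{O(1)},\qquad\|S_j-\sign(\hat H)\|\le\mu^{O(1)}\exp\big(-2^j/(13\mu^3)\big).
\]
So $O(\log\nu)$ exact steps reach the accuracy $2^{-b}$.

The norm of $\mathcal R$ is polynomial by Lemma~\ref{lem:typical}(i). Let $\varepsilon_j$ be the error in the $j$th computed iterate. As long as $\varepsilon_j\|S_j^{-1}\|\le\frac12$, Lemma~\ref{lem:refine} applies and $\varepsilon_{j+1}\le\nu^{O(1)}(\varepsilon_j+2^{-b})$. By induction, all $\varepsilon_j$ and the error in $E$ are at most $2^{-b+O(\log^2\nu)}$.

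By Lemmas~\ref{lem:typical}(ii) and \ref{lem:red}, $\|W\|$ and $\|E\|$ are polynomial and $\|W^{-1}\|\le\nu^{O(n/m)}$. Let $L$ be a large multiple of $(n/m)\log\nu$, and let $b$ be a large multiple of $L+\log^2\nu$. Then the error in $E$ changes $K$ by at most $2^{-2L}$, and Lemma~\ref{lem:schur}, applied with $2L$, adds at most as much. Since $\|K\|\le\nu^{O(n/m)}$, the last equation in (\ref{three}) gives $X_*$ to within $2^{-L}$, as required. Steps 2--4 cost $\widetilde O(n^3+n^2mb)=\widetilde O(n^3)$.
\qed

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1.} The gap of Corollary~\ref{cor:gap} can be seen in closed form in the limiting case $Q=0$. Let $A=\diag(a_1,\dots,a_n)$ with distinct $a_i>0$, and let $B$ be a real vector with nonzero entries $b_i$. Then $X^{-1}=[b_ib_j/(a_i+a_j)]$, and Cauchy's inversion formula gives
\[
x_{ij}=\frac{\prod_k(a_i+a_k)(a_j+a_k)}{b_ib_j(a_i+a_j)\prod_{k\ne i}(a_i-a_k)\prod_{k\ne j}(a_j-a_k)} .
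\]
Take $a_i=i$ and $b_i=1$, with the $a_i$ and $b_i$ as parameters. Adding the relative sensitivities of the factors, and applying Theorem~\ref{thm:low}, we obtain
\[
\cpar\le2n+3+8n(1+\ln n),\qquad\msym\ge\frac{2^{(n+1)/4}-1}{4n^2}.
\]
Here a product formula explains the good conditioning. Theorem~\ref{thm:cond} needs no such formula.

\medskip\noindent{\bf Example 2.} Let $n=1$, $A=Q=1$ and $G=z^2$, with $z$ uniform on $[-1,1]$. Then $X=(1+\sqrt{1+z^2})/z^2$ and $|X'/X|\ge1/|z|$. So Theorem~\ref{thm:care} requires $\kappa\ge1/\delta$, and its dependence on $\delta$ is optimal up to a power of $\log(1/\delta)$.

\section{Concluding Remarks}\label{sec:end}

For semidefinite coefficients given by integer polynomials, the stabilizing solutions of the CARE and the DARE are polynomially well conditioned in the parameters, outside a small set. For Gaussian CAREs with few inputs, this is an exponential improvement on what symmetry alone gives. For smoothed dense CAREs it leads to an accurate solver of nearly cubic bit complexity.

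The results have limits. We have not optimized the exponent $c$, and the bounds do not certify an individual input. For a general structure, (\ref{main}) gives relative accuracy only for entries above an exponentially small threshold. We removed this threshold for dense factored data, and do not know whether it can be removed for every sparsity pattern. The algorithm is a complexity result for the CARE and has not been implemented. Finally, a small relative error in $X$ does not by itself make the resulting feedback stabilizing, since the eigenvalues of $A-GX$ may be far more sensitive than $X$.

\end{document}
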